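# Sharp Coherence Thresholds for Compressive Spectrum Sensing with Blind Block Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind block orthogonal least squares (BOLS) searches for the $k$ occupied blocks of a spectrum without knowing $k$ or the noise variance $\sigma^2$. We determine how large $k$ can be, in terms of the block length $d$ and the block-coherence $\mu_B$, when the measurement matrix, the support and the block energies are all arbitrary. The asymptotically exact threshold for $kd\mu_B$ is $1/2$ for arbitrary spectra and $2/3$ for blocks with random signs. For blocks with uniformly random directions, a class that includes Gaussian spectra, it is an explicit constant $\kappa_d$, with $\kappa_2\approx0.902$, $\kappa_4\approx0.979$ and $\kappa_d\ge1-2^{-d/2}$. Below these thresholds, a blind stopping rule finds the support among $N$ blocks once every occupied block has energy of order $\sigma^2(\log N+\sqrt{d\log N})$. No estimator improves this order. By comparison, the main theorem of Lu, Xu, Wang and Tian requires $(3k-1)d\mu_B<2$ and energy of order $\sigma^2dm$, where $m$ is the number of measurements. We also show that their theorem fails for some spectra in its stated range.

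**Keywords:** block sparsity, orthogonal least squares, blind stopping rule, mutual incoherence, sharp threshold.

## 1. Introduction

A cognitive radio has to locate the bands occupied by primary users before it transmits. Compressive spectrum sensing (CSS) does this from sub-Nyquist samples, using the fact that the occupied frequencies form a few blocks. Greedy algorithms suit the task because they are fast. Their usual stopping rules, however, need the number of users or the noise level.

Lu, Xu, Wang and Tian [1] equipped BOLS with a stopping rule that needs neither. Their main result, [1, Theorem 3], asserts exact recovery under a mutual incoherence property (MIP) and a lower bound on the signal-to-noise ratio (SNR). It builds on [2] and allows $kd\mu_B$ to approach $2/3$. Kallummil and Kalyani [3] obtained blind guarantees for block orthogonal matching pursuit (BOMP) under a restricted isometry condition. In both theorems the required signal energy grows with the number of measurements.

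The classical MIP condition is $(2k-1)d\mu_B<1$. It is known for OMP [4], OLS [5] and BOMP [6], and it is sharp for arbitrary signals [7]. Guarantees beyond it assume decaying magnitudes [8, 9], many channels [10], a random support [11] or a random matrix [12]. Random signs are known to help convex relaxation [13]. For greedy algorithms they are harder to exploit, because the signs influence the order of selection. As Schnass [9] explains, a union bound over the $2^k$ intermediate supports leads back to a worst-case condition.

We avoid this union bound and obtain exact thresholds with no assumption on decay, for every matrix and every support. The contributions are the following.

1. We prove a deterministic recovery condition that depends on the spectrum only through the directions of its blocks. For random signs it holds up to $kd\mu_B=2/3-o(1)$ (Theorem 1).
2. For uniformly random directions we extend the range to $\kappa_d-o(1)$ (Theorem 2). Neither $2/3$ nor $\kappa_d$ can be increased (Theorem 3). To our knowledge, both thresholds are new even without noise, and they also hold for OMP, OLS and BOMP.
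3. We prove that blind BOLS attains these thresholds in Gaussian noise at an SNR of optimal order (Theorems 4 and 5). This corrects [1, Theorem 3], exceeds its sparsity range for random directions when $d\ge2$, and lowers its SNR requirement.

Section 2 fixes the model. Section 3 contains the results, Section 4 compares them with earlier bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[N]=\{1,\dots,N\}$ and $b_+=\max(b,0)$. The measurement matrix is $D=[D_1,\dots,D_N]\in\mathbb R^{m\times n}$, where $n=Nd$ and each block $D_j$ has $d$ columns.

As in [1], we assume $D_j^TD_j=I$. BOLS depends only on the spans of the blocks, so any full-rank blocks can be orthonormalized first.

For $S\subseteq[N]$, let $P_S$ be the orthogonal projector onto the span of the blocks in $S$. Put $P_S^\perp=I-P_S$ and $\Pi_{j|S}=P_{S\cup\{j\}}-P_S$.

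### 2.2. Compressive Spectrum Sensing

We observe
$$y=Dx+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_m),$$
with $\epsilon$ independent of $x$. The spectrum has blocks $x_i\in\mathbb R^d$ and a fixed support $T=\{i:x_i\ne0\}$ of size $k$, where $1\le k<N$. For $i\in T$ let $u_i=x_i/\|x_i\|$, and let $x_{\min}=\min_{i\in T}\|x_i\|$.

BOLS starts from $S=\emptyset$. Each iteration adds a block $j\notin S$ that minimizes the new residual, or equivalently maximizes $\|\Pi_{j|S}y\|$. Ties are broken arbitrarily.

### 2.3. Definitions

**Definition 1.** Let $H_{ji}=D_j^TD_i$ for $i\neq j$, and $H_{jj}=0$. Put
$$\theta=d\mu_B=\max_{i,j}\|H_{ji}\|,\qquad \lambda=1-(k-1)\theta,\qquad \chi(x)=\max_{j\in T}\Big\|\sum_{i\in T}H_{ji}u_i\Big\|.$$

**Definition 2.** The spectrum is *sign-symmetric* if its occupied blocks are arbitrary fixed vectors multiplied by independent uniform signs. It is *isotropic* if the norms $\|x_i\|$ are arbitrary and fixed, and the $u_i$ are independent and uniform on the unit sphere.

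Mixtures of these laws are handled by conditioning. In this sense spectra with i.i.d. centred Gaussian entries are isotropic, and isotropic spectra are sign-symmetric.

**Definition 3.** For $S\subsetneq T$ and $j\notin S$, let $\alpha_j(S)=\|\Pi_{j|S}Dx\|$ and $a(S)=\max_{j\in T\setminus S}\alpha_j(S)$. The *selection ratio* is
$$\gamma(x)=\max_{S\subsetneq T}\ \max_{j\notin T}\ \frac{\alpha_j(S)}{a(S)} .$$
If $\gamma(x)<1$, noiseless BOLS finds $T$ in $k$ iterations.

**Definition 4.** Let $U$ be the first coordinate of a uniform unit vector in $\mathbb R^d$, and let $G_d(\omega)=\mathbb E[(2\omega U-1)\mathbf 1\{U\ge\omega\}]$. Put
$$\omega_d=\sqrt{\frac{d+1}{2d}},\qquad c_d=G_d(\omega_d),\qquad \kappa_d=\frac1{1+c_d}.$$

**Definition 5.** The block SNR is $\mathrm{SNR}_B=x_{\min}^2/(m\sigma^2)$. The quantity $\mathrm{SNR}_{\min}$ of [1] is the same ratio for the weakest nonzero entry, so $\mathrm{SNR}_B\ge\mathrm{SNR}_{\min}$.

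## 3. Recovery Thresholds and Blind Stopping for BOLS

We first bound the selection ratio, then control the noise, and finally combine the two in the main theorem.

### 3.1. MIP Conditions in the Noiseless Scenario

Assume $k\theta<1$. Given $S\subsetneq T$, write $t=|S|$, $R=T\setminus S$, $\alpha_j=\alpha_j(S)$, $a=a(S)$ and $X=\sum_{i\in R}\|x_i\|$. The signal part of the residual has the form
$$s=P_S^\perp Dx=\sum_{i\in T}D_iz_i,\qquad z_i=x_i\ \text{ for } i\in R.$$
For $j\in[N]$ let $h_j=\sum_{i\in T}H_{ji}z_i$. The next lemma collects standard estimates; compare [1, 5, 14].

**Lemma 1.** *Let $\rho_t=t\theta^2/(1-(t-1)\theta)$. Then:*

1. *$\|D_j^TP_SD_j\|\le\rho_t<1$ for $j\notin S$.*
2. *$z_j=-h_j$ for $j\in S$; $\ \alpha_j\ge\|x_j+h_j\|$ for $j\in R$; and $\alpha_j\le\|h_j\|/\sqrt{1-\rho_t}$ for $j\notin T$.*
3. *$a\ge\lambda X/|R|\ge\lambda x_{\min}$ and $\|s\|^2\le ka^2/\lambda$.*

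*Proof.* For any $l$ blocks,
$$\Big\|\sum_iD_iv_i\Big\|^2\ge\sum_i\|v_i\|^2-\theta\sum_{i\ne j}\|v_i\|\|v_j\|\ge(1-(l-1)\theta)\sum_i\|v_i\|^2.$$
Together with $\sum_{i\in S}\|H_{ij}\|^2\le t\theta^2$, this gives $\|E\|\le\rho_t$ for $E=D_j^TP_SD_j$. Also $1-\rho_t=(1+\theta)(1-t\theta)/(1-(t-1)\theta)>0$.

The columns of $V=P_S^\perp D_j(I-E)^{-1/2}$ are an orthonormal basis of the range of $\Pi_{j|S}$. Hence $\alpha_j=\|(I-E)^{-1/2}D_j^Ts\|$. The vector $D_j^Ts$ equals $z_j+h_j$ on $T$, equals $h_j$ off $T$, and vanishes on $S$. This proves part 2. Part 3 follows from
$$\lambda X^2/|R|\le\|s\|^2=\sum_{i\in R}\langle x_i,D_i^Ts\rangle\le Xa.\qquad\square$$

**Theorem 1.** *If $\chi(x)\le\chi$ and $(3k-1)\theta+\chi<2$, then*
$$\gamma(x)\le\frac{2k\theta}{2-(k-1)\theta-\chi}<1. \tag{1}$$

*Proof.* The hypothesis implies $k\theta<1$. Fix $S\subsetneq T$ and let $Z=\sum_{i\in T}\|z_i\|$. For $j\in R$, Lemma 1 gives $\|x_j\|+\langle u_j,h_j\rangle\le a$. Therefore
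$$\|x_j\|\le a+\tfrac12\big(\|h_j\|-\langle u_j,h_j\rangle\big).$$
The bracket is nonnegative for every $j\in T$. When we sum over $R$, we may therefore extend the sum of the brackets to all of $T$. This is the step that removes the dependence on the selection order. We have
$$\sum_{j\in T}\|h_j\|\le(k-1)\theta Z,\qquad \sum_{j\in T}\langle u_j,h_j\rangle=\sum_{i\in T}\Big\langle\sum_{j\in T}H_{ij}u_j,\,z_i\Big\rangle\ge-\chi Z.$$
Thus $X\le|R|a+\frac12((k-1)\theta+\chi)Z$.

Next, $Z-X=\sum_{j\in S}\|h_j\|\le\theta\,(tZ-(Z-X))$, so $Z-X\le t\theta Z/(1+\theta)$. Put
$$g=1-\tfrac12\big((3k-1)\theta+\chi\big)>0,\qquad \beta=k\theta-\frac{t\theta}{1+\theta}=|R|\theta+\frac{t\theta^2}{1+\theta}.$$
The two bounds on $X$ yield $|R|a\ge(g+\beta)Z$.

For $j\notin T$, Lemma 1 and the inequality $|R|\theta\le1-t\theta$ give
$$|R|\alpha_j\le\frac{|R|\theta Z}{1-\rho_t}=|R|\theta Z\Big(1+\frac{t\theta^2}{(1+\theta)(1-t\theta)}\Big)\le\beta Z.$$
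Hence $\alpha_j/a\le\beta/(g+\beta)\le k\theta/(g+k\theta)$, which is (1). $\square$

**Corollary 1.** *Every spectrum satisfies $\chi(x)\le(k-1)\theta$, so $(2k-1)\theta<1$ implies $\gamma(x)<1$. For $\delta\in(0,1)$, a sign-symmetric spectrum satisfies*
$$\chi(x)\le\theta\sqrt{2k\log(4k/\delta)}$$
*with probability at least $1-\delta/2$.*

*Proof.* The first claim is the triangle inequality. By Pinelis's inequality [16], a sum of $k$ independent centred Euclidean vectors of norm at most $\theta$ has norm above $b$ with probability at most $2e^{-b^2/(2k\theta^2)}$. Apply this for each $j\in T$. $\square$

*Remark 1.* For $\chi=0$, the bound (1) is the bound of [1, Lemma 3] with its normalization factor $\mathcal B\ge1$ replaced by $1$. Section 4.1 shows that the term $\chi$ cannot be dropped.

Passing $2/3$ requires the following geometric fact.

**Lemma 2.** *Let $u$ be a uniform unit vector in $\mathbb R^d$. For all $r\ge0$ and all vectors $b,h$ of norm at most $1$,*
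$$\mathbb E\big[(r\langle b,u\rangle-1)_+\,\mathbf 1\{\|ru+h\|\le1\}\big]\le c_d\le2^{-d/2}.$$

*Proof.* See Appendix A. $\square$

**Theorem 2.** *For every $\eta\in(0,1/20)$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $\delta\in(0,1)$ and let $x$ be isotropic. If*
$$k\theta\le(1-20\eta)\kappa_d\qquad\text{and}\qquad k\ge C_\eta\log(N/\delta), \tag{2}$$
*then $\gamma(x)\le1-\eta$ with probability at least $1-\delta/2$.*

*Proof.* See Appendix B. $\square$

For the converse we use the regular simplex, the extremal example of [5, 7]. Let $f_1,\dots,f_{p+1}\in\mathbb R^p$ be unit vectors with pairwise inner products $-1/p$. Let $D^{(p)}$ be a direct sum of any number of copies of $[f_1\otimes I_d,\dots,f_{p+1}\otimes I_d]$. This matrix has $n>m$ and $\theta=1/p$.

Say that $x$ *defeats* BOLS if, on the input $Dx$, every way of breaking ties selects a block outside $T$ within $k$ iterations.

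**Theorem 3.** *Let $D=D^{(p)}$, and let $T$ consist of $k<p$ blocks of the first copy.*

1. *Suppose the occupied blocks equal one unit vector up to sign, and the more frequent sign occurs $k'$ times. If $k+k'>p+1$, then $x$ defeats BOLS. This covers equal signs when $2k>p+1$, and every sign pattern when $3k>2(p+1)$.*
2. *Fix $d\ge2$ and $\kappa\in(\kappa_d,1)$, and let $k=\lfloor\kappa p\rfloor$. An isotropic spectrum with unit block norms defeats BOLS with probability tending to one as $p\to\infty$.*

*If $x$ defeats BOLS, then under any stopping rule the probability of returning $T$ tends to zero as $\sigma\to0$.*

*Proof.* See Appendix C. $\square$

*Remark 2.* The thresholds $1/2$, $2/3$ and $\kappa_d$ are therefore exact; note that $\kappa_1=2/3$. Theorem 1 is also tight at intermediate values of $\chi$. If both signs occur in part 1, then $\chi(x)=(2k'-k+1)\theta$. Theorem 1 then gives success for $k+k'<p$, while failure occurs for $k+k'>p+1$.

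*Remark 3.* BOMP uses the score $\|D_j^Ts\|$. This score satisfies Lemma 1, and on the first copy of the simplex it is proportional to $\alpha_j$. Hence Theorems 1–3 hold for BOMP with the same proofs, and for OMP and OLS when $d=1$.

*Remark 4.* A complex block with a uniform carrier phase is, in real coordinates, uniform on a circle centred at the origin. Project $b$ and $h$ in Lemma 2 onto the plane of that circle. This shows that independent uniform phases suffice for Theorem 2, with $\kappa_2\approx0.902$ in place of $\kappa_d$.

### 3.2. Recovery Conditions in the Noisy Scenario

Fix a target error probability $\delta\in(0,1)$ and put
$$L=\log(30N/\delta)>4,\qquad \ell=L/\lambda,\qquad q=d+2\sqrt{dL}+2L,\qquad \Psi=\sqrt d+\sqrt{2(L+k)}.$$
Note that $\sqrt q\le\sqrt d+\sqrt{2L}\le\Psi$.

**Lemma 3.** *Let $k\theta<1$, and let $x$ be fixed with $\gamma(x)\le1$. With probability at least $1-10Ne^{-L}$, for all $S\subsetneq T$ and $j\notin S$,*
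$$\|\Pi_{j|S}\epsilon\|\le\sigma\Psi, \tag{3}$$
$$\Big|\,\|\Pi_{j|S}y\|^2-\alpha_j(S)^2-d\sigma^2\Big|\le\frac{12\sigma\sqrt\ell}{\lambda}\,a(S)+\sigma^2\big(7\sqrt{d\ell}+6\ell\big). \tag{4}$$

*Proof.* See Appendix D. $\square$

*Remark 5.* By (4), the noise adds about $d\sigma^2$ to every squared score. This common offset does not affect the selection. Only its fluctuation, of order $\sigma^2(L+\sqrt{dL})$, has to be overcome.

### 3.3. Blind BOLS Algorithm

Let $m_t=m-td$. For $m_t>4L$ define
$$\tau_t^2=\frac{q}{m_t-2\sqrt{m_tL}} .$$

**Algorithm 1 (blind BOLS).** *Input:* $D$, $y$, $d$, $\delta$.

1. Set $S=\emptyset$ and $t=0$.
2. While $t<N$, $m_t>4L$ and $\max_{j\notin S}\|\Pi_{j|S}y\|>\tau_t\|P_S^\perp y\|$, add a maximizing $j$ to $S$ and increase $t$ by one.
3. Return $S$ and the least squares estimate of $x$ on $S$.

The rule uses none of $k$, $\sigma$ and $\mu_B$. Its statistic is that of [1], with each block orthonormalized after projection. It is equivalent to the classical partial $F$ statistic and to the residual ratio of [3].

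**Theorem 4 (main theorem).** *Assume one of the following.*

- *(a) The spectrum is fixed, $\chi=\chi(x)$, and $(3k-1)\theta+\chi<2$.*
- *(b) The spectrum is sign-symmetric, $\chi=\theta\sqrt{2k\log(4k/\delta)}$, and $(3k-1)\theta+\chi<2$.*
- *(c) The spectrum is isotropic, and (2) holds for some $\eta\in(0,1/20)$.*

*Let $\Delta=1-2k\theta/(2-(k-1)\theta-\chi)$ in cases (a) and (b), and $\Delta=\eta$ in case (c). Suppose that*
$$m\ge kd+25kq/\lambda \tag{5}$$
*and*
$$\mathrm{SNR}_B\ge\frac{\Theta}{m\lambda^2\Delta^2},\qquad \Theta=\min\Big\{16\Psi^2,\ \frac{2500\,\ell}{\lambda^2}+30\sqrt{d\ell}\Big\}. \tag{6}$$
*Then, with probability at least $1-\delta$, Algorithm 1 stops after exactly $k$ iterations and returns $T$.*

*Proof.* See Appendix E. $\square$

We have $\lambda>1/3$ in cases (a) and (b), and $\lambda\ge20\eta$ in case (c). For fixed $\Delta$, condition (6) therefore asks for $x_{\min}^2$ of order $\sigma^2(L+\sqrt{dL})$. This rate is known from group selection in the Gaussian sequence model [15]. A standard Fano argument shows that it is necessary for every matrix.

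**Theorem 5.** *Let $N'=N-k+1\ge16$, and consider isotropic spectra whose occupied blocks all have norm $r$. If*
$$r^2\le\sigma^2\max\Big\{\tfrac12\log N',\ \sqrt{\tfrac d2\log N'}\Big\},$$
*then every estimator, even one that knows $k$ and $\sigma$, errs with probability at least $1/2$ on some support of size $k$.*

*Proof.* Take $\sigma=1$. Fix $k-1$ occupied positions, reveal their coefficients and subtract them from $y$. Let the last position $j$ be uniform among the other $N'$. Let $\mathbb P_j$ be the law of $rD_ju+\epsilon$ and $\mathbb P_0$ the law of $\epsilon$.

Convexity gives $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le r^2/2$. With $u'$ an independent copy of $u$, Jensen's inequality and the bound $\mathbb Ee^{bU}\le e^{b^2/(2d)}$ give
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\log\mathbb E_0\Big(\frac{d\mathbb P_j}{d\mathbb P_0}\Big)^2=\log\mathbb E\,e^{r^2\langle u,u'\rangle}\le\frac{r^4}{2d}.$$
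So the mutual information between $j$ and the data is at most $\frac14\log N'$. By Fano's inequality, the average error probability is at least $\frac34-\log2/\log N'\ge\frac12$. $\square$

## 4. Comparison with Existing Results

### 4.1. Comparison of the Sparsity Levels

Definition 4 gives $c_1=\frac12$ and $c_2=\frac{\sqrt3}{2\pi}-\frac16$. Further values, rounded, are shown below. The block lengths $4$ and $8$ are those of the sensing experiments in [1].

| Threshold for $kd\mu_B$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=8$ |
|---|---|---|---|---|---|
| Arbitrary spectra | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| Sign-symmetric spectra | 0.667 | 0.667 | 0.667 | 0.667 | 0.667 |
| Isotropic spectra | 0.667 | 0.902 | 0.958 | 0.979 | 0.998 |

At $kd\mu_B=1$ the support need not be identifiable, since any $p$ blocks of one simplex span the same space. With $p$ copies and large $p$, the examples of Theorem 3 with $k/p\to\kappa<1$ also satisfy (5) and the second condition in (2). The thresholds in Theorem 4 itself are thus sharp.

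By [1, Lemma 3], the sparsity condition of [1] implies $(3k-1)\theta<2$. It is stated for all matrices with orthonormal blocks and all spectra, and in that generality it is insufficient. The condition is obtained by requiring the cubic in [1, Eq. (15)] to be negative. Expanding shows that this cubic equals
$$\big((3k-1)\theta-2\big)\big(1-(k-1)d\mu\big)^2+(2-k\theta)\big(1+(k-1)\theta\big)kd\mu^2,$$
where $\mu$ is the ordinary coherence.

Take $D^{(9)}$ with $d=1$ and $k=5$. Then $\theta=\mu=1/9$, and the cubic equals $-55/6561$. However,
$$f_1+\dots+f_5=-(f_6+\dots+f_{10}),$$
so two $5$-sparse spectra with disjoint supports produce the same measurements. With enough copies and small $\sigma$, [1, Theorem 3] would recover each with probability above $1/2$, which is impossible. The constant $2/3$ in [1] goes back to a Gram matrix estimate that [2, Lemma 4] states for Gaussian matrices.

### 4.2. Comparison of the SNR Bounds

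The first term in the SNR bound of [1, Theorem 3] requires $x_{\min}^2>4dm\sigma^2/(\lambda\Delta_0)^2$, where $\Delta_0$ is one minus the ratio bound used there. Under (5),
$$\Theta\le32(d+2L+2k)\le32kq\le1.28\,m.$$
At equal margins, (6) is therefore always lower, by a factor of at least $3d$. For fixed margins and fixed $\delta$, the orders compare as follows.

| Result | Order of $x_{\min}^2/\sigma^2$ |
|---|---|
| [1, Theorem 3] | at least $dm$ |
| [1, Corollary 3] | at least $d\log n$ |
| Theorem 4 (sufficient) | $\log N+\sqrt{d\log N}$ |
| Theorem 5 (necessary, $k\le N/2$) | $\log N+\sqrt{d\log N}$ |

Condition (5) asks for $m$ of order $k(d+\log N)$. The proof in [1] needs the expression squared in the denominator of its second SNR term to be positive. This forces $m$ to be at least of order $kd\log n$.

## 5. Conclusion

Over all matrices, supports and block energies, BOLS succeeds up to $kd\mu_B=2/3$ for random signs and up to $\kappa_d$ for random directions, and no further. A blind stopping rule attains these thresholds at an SNR of optimal order. The results for fixed and sign-symmetric spectra are explicit for every $k$. The constant $C_\eta$ produced by our proof is very large, so the isotropic result should be read as asymptotic. We have not optimized the numerical constants in (5) and (6).

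## Appendix A. Proof of Lemma 2

We first show that $c_d$ is the maximum of $G_d$ on $[1/\sqrt2,1]$. For $d=1$, $G_1(\omega)=\omega-\frac12$ and $\omega_1=1$. For $d\ge2$, $U$ has a density $f(\omega)\propto(1-\omega^2)^{(d-3)/2}$, and $\mathbb E[U\mathbf 1\{U\ge\omega\}]=(1-\omega^2)f(\omega)/(d-1)$. Therefore
$$G_d'(\omega)=f(\omega)\,\frac{d+1-2d\omega^2}{d-1},$$
and the maximum is at $\omega_d$.

Next, $c_d\le\mathbb P(U\ge1/\sqrt2)$. The sector of the unit ball over this cap lies in the ball of radius $1/\sqrt2$ centred at $(1/\sqrt2,0,\dots,0)$. Comparing volumes gives $c_d\le2^{-d/2}$.

For the main inequality we may assume $\|b\|=1$, since normalizing $b$ only increases the integrand. If $r\le\sqrt2$, drop the indicator to get the bound $\mathbb E(\sqrt2U-1)_+=G_d(1/\sqrt2)$. If $r>2$, the indicator vanishes.

Now let $\sqrt2<r\le2$ and $A=\{\|ru+h\|\le1\}$. If $h=0$, then $A$ is empty. Otherwise, on $A$,
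$$\Big\langle u,-\frac h{\|h\|}\Big\rangle\ge\frac{r^2+\|h\|^2-1}{2r\|h\|}\ge\frac r2,$$
because $(1-\|h\|)(r^2-1-\|h\|)\ge0$. So $\mathbb P(A)\le\mathbb P(B)$, where $B=\{\langle b,u\rangle\ge r/2\}$.

The function $(r\langle b,u\rangle-1)_+$ is at least $r^2/2-1>0$ on $B$ and at most this value off $B$. Its integral over $A$ is thus at most its integral over $B$, which equals $G_d(r/2)\le c_d$. $\square$

## Appendix B. Proof of Theorem 2

We approximate each of the $2^k$ intermediate states by one that is determined by a bounded number of blocks. The method combines Maurey's sampling argument [17] with a sample-compression union bound [18].

Assume $\theta>0$, since otherwise $\gamma(x)=0$. Let $J=\lceil\eta^{-6}\rceil$. Choose $C_\eta$ so large that (2) implies
$$2J\le\eta k,\qquad (1-\eta)^{-1}\Big(1-\frac1{20\eta k}\Big)^{-1/2}\le1+2\eta,\qquad N(2k)^Je^{-2\eta^2k}\le\frac\delta2. \tag{7}$$
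We have $1-k\theta\ge20\eta$, and hence $\rho_t\le1/(20\eta k)$ for $t<k$.

**Step 1: a small family of tests.** A *sketch* consists of an index $j^*\in[N]$, a sequence $i_1,\dots,i_J\in T$ and a set $\Lambda\subseteq[J]$. There are $N(2k)^J$ sketches. Given a sketch, define $\hat z_1,\dots,\hat z_J$ and $(\hat h_j)_{j\in[N]}$ by
$$\hat h_j=\frac kJ\sum_{l=1}^JH_{ji_l}\hat z_l,\qquad \hat z_l=\begin{cases}-\hat h_{i_l},&l\in\Lambda,\\ x_{i_l},&l\notin\Lambda.\end{cases}$$
This fixed-point system is a contraction with constant $k\theta<1$ in the norm $\max_l\|\hat z_l\|$. It has a unique solution, which depends on $x$ only through the sampled blocks $x_{i_l}$.

If $\hat h_{j^*}\ne0$, put
$$W=(1+4\eta)\|\hat h_{j^*}\|,\qquad v=\hat h_{j^*}/\|\hat h_{j^*}\|,\qquad b_i=H_{j^*i}^Tv/\theta,$$
so that $\|b_i\|\le1$. For each unsampled $i\in T$ let
$$Y_i=\big(\langle b_i,x_i\rangle/W-1\big)_+\,\mathbf 1\{\|\hat h_i\|\le W,\ \|x_i+\hat h_i\|\le W\}.$$
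If $\hat h_{j^*}=0$, let $Y_i=0$.

Given the sampled blocks, the $Y_i$ are independent and lie in $[0,1]$. By Lemma 2 their means are at most $c_d$. Hoeffding's inequality and (7) show that, with probability at least $1-\delta/2$,
$$\sum_iY_i\le(c_d+\eta)k\quad\text{for every sketch.} \tag{8}$$

Fix a spectrum satisfying (8), and suppose that $\gamma(x)>1-\eta$. Let $S$ attain the maximum in Definition 3. Let $w=\max_{j\in[N]}\|h_j\|$, attained at $j^*$. By Lemma 1 and (7), $0<a\le(1+2\eta)w$. Consequently
$$\|x_i+h_i\|\le(1+2\eta)w\quad(i\in R),\qquad \|z_i\|\le3w\quad(i\in T). \tag{9}$$

**Step 2: some sketch approximates this state.** Draw $i_1,\dots,i_J$ independently and uniformly from $T$, and set $\Lambda=\{l:i_l\in S\}$. Expectations in this step refer to this draw only.

Let $\tilde h_j=\frac kJ\sum_lH_{ji_l}z_{i_l}$. It is an average of $J$ independent vectors with mean $h_j$ and norm at most $3w$. Thus $\mathbb E\|\tilde h_j-h_j\|\le3w/\sqrt J$.

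The same bound holds at the random index $j=i_l$. Indeed, given $i_l$, the $l$-th term vanishes because $H_{jj}=0$. The conditional mean square error is then at most $9w^2(J-1)/J^2+w^2/J^2\le9w^2/J$.

Let $\bar e=J^{-1}\sum_l\|\hat z_l-z_{i_l}\|$. Then $\|\hat h_j-\tilde h_j\|\le k\theta\bar e$ for every $j$. The difference $\hat z_l-z_{i_l}$ is zero for $l\notin\Lambda$ and equals $h_{i_l}-\hat h_{i_l}$ for $l\in\Lambda$. Hence $\mathbb E\bar e\le k\theta\,\mathbb E\bar e+3w/\sqrt J$. For every fixed $j$ this gives
$$\mathbb E\|\hat h_j-h_j\|\le\frac{3w}{(1-k\theta)\sqrt J}\le\frac{\eta^2w}2 .$$
So there is a sketch with
$$\|\hat h_{j^*}-h_{j^*}\|+\frac1k\sum_{i\in T}\|\hat h_i-h_i\|\le\eta^2w. \tag{10}$$

**Step 3: contradiction.** For this sketch, (10) gives
$$(1+3\eta)w\le W\le(1+5\eta)w,\qquad \langle v,h_{j^*}\rangle\ge(1-\eta)w.$$
Call $i\in T$ *exceptional* if it is sampled or if $\|\hat h_i-h_i\|>\eta w$. By (10) there are at most $J+\eta k$ such indices. We bound $\langle b_i,z_i\rangle$ in three cases.

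- If $i\in S$, it is at most $\|h_i\|\le W$.
- If $i\in R$ is not exceptional, (9) shows that the indicator in $Y_i$ equals one. The term is then at most $W(1+Y_i)$.
- If $i\in R$ is exceptional, it is at most $3W$.

Summing and using (7) and (8),
$$(1-\eta)w\le\langle v,h_{j^*}\rangle=\theta\sum_{i\in T}\langle b_i,z_i\rangle\le k\theta\,(1+c_d+4\eta)\,W\le(1-16\eta)(1+5\eta)\,w.$$
The right side is less than $(1-11\eta)w$, a contradiction. $\square$

## Appendix C. Proof of Theorem 3

Let $S\subsetneq T$ and $v=\sum_{i\in R}x_i$, and put $z_j=0$ off $T$. For $j$ in the first copy,
$$D_j^Ts=(1+\theta)(z_j-\bar z),\qquad \bar z=\frac1{p+1}\sum_{i\in T}z_i.$$
This vanishes on $S$, so $z_j=\bar z$ there, and $\bar z=v/(p+1-t)$. By symmetry, $D_j^TP_SD_j$ is the same multiple of $I$ for all unselected $j$ in this copy. Their scores are therefore proportional to $\|x_j-\bar z\|$, where $x_j=0$ for a wrong block.

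All occupied blocks have unit norm. So BOLS can select $j\in R$ only if
$$\langle x_j,v\rangle=\min_{i\in R}\langle x_i,v\rangle\qquad\text{and}\qquad \langle x_j,v\rangle\le\frac{p+1-t}2. \tag{11}$$
Suppose that some run selects only correct blocks for $k$ iterations.

**Part 1.** By (11), blocks of the minority sign are selected until none is left. If the signs are balanced, the first selection creates a minority. After $t=k-k'$ iterations, $k'$ equal blocks remain. The second condition in (11) then reads $2k'\le p+1-k+k'$, contrary to the hypothesis.

**Part 2.** Let $Q:[0,1]\to[-1,1]$ be the quantile function of $U$. It is continuous and strictly increasing. Let $\Phi(\varphi)=\int_\varphi^1Q$, so that $\Phi(0)=0$ and $\Phi>0$ on $(0,1)$.

By the Vapnik–Chervonenkis theorem [20], the empirical measure of the $x_i$ converges in probability to their law, uniformly over half-spaces. Hence the following holds with probability tending to one. For all unit vectors $g$ and all $l\in[k]$, the $l$-th smallest of the numbers $\langle x_i,g\rangle$ equals $Q(l/k)+o(1)$, with a uniform error. We work on this event. Almost surely, no nonempty subset of the $x_i$ sums to zero.

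Number the blocks in the order of selection. For $t<k$ put
$$v_t=\sum_{i>t}x_i,\qquad A_t=\|v_t\|,\qquad g_t=v_t/A_t,\qquad \beta_t=\langle x_{t+1},g_t\rangle.$$
Then
$$A_{t+1}\ge\langle v_{t+1},g_t\rangle=A_t-\beta_t. \tag{12}$$
By (11), $\beta_t$ is the minimum of $k-t$ of the numbers $\langle x_i,g_t\rangle$. So $\beta_t\le Q(t/k)+o(1)$, and summing (12) gives $A_t\ge k\Phi(t/k)-o(k)$. Conversely, $A_t$ is a sum of $k-t$ of these numbers, so it is at most the sum of the largest $k-t$. Thus, uniformly in $t$,
$$A_t=k\Phi(t/k)+o(k). \tag{13}$$

Define $\varphi_0\in(0,1)$ by $Q(\varphi_0)=\omega_d$. Then
$$1/\kappa<1+c_d=2Q(\varphi_0)\Phi(\varphi_0)+\varphi_0.$$
By continuity there are $\varphi_1\in(\varphi_0,1)$ and $c>0$ such that
$$\frac{1/\kappa-\varphi}{2\Phi(\varphi)}\le Q(\varphi)-c\qquad\text{for }\varphi\in[\varphi_0,\varphi_1].$$
For $t/k$ in this interval, (11) and (13) give
$$\beta_t\le\frac{p+1-t}{2A_t}\le Q(t/k)-c+o(1).$$
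By (12), the increment of $A_t$ across the interval is at least
$$k\big(\Phi(\varphi_1)-\Phi(\varphi_0)+c(\varphi_1-\varphi_0)\big)-o(k).$$
This contradicts (13) for large $p$.

**Small noise.** There are finitely many scores, and each is continuous in $y$. For small $\|\epsilon\|$, every noisy maximizer is therefore a noiseless maximizer. So BOLS either stops early or selects a wrong block, and selected blocks are never removed. $\square$

## Appendix D. Proof of Lemma 3

Take $\sigma=1$ and put $K=L+k$. We use two tail bounds, valid for $b>0$.

First, a centred Gaussian variable exceeds $\sqrt{2b}$ standard deviations in absolute value with probability at most $e^{-b}$. Second, let $g$ be a standard Gaussian vector and $A\succeq0$. By Laurent and Massart [19, Lemma 1], each side of
$$-2\|A\|_F\sqrt b\ \le\ g^TAg-\operatorname{tr}A\ \le\ 2\|A\|_F\sqrt b+2\|A\|b \tag{14}$$
fails with probability at most $e^{-b}$.

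There are at most $2^kN$ pairs $(S,j)$, and $2^ke^{-K}\le e^{-L}$. Taking $A=\Pi_{j|S}$ and $b=K$ proves (3) outside an event of probability $Ne^{-L}$.

For (4), let $E$ and $V$ be as in the proof of Lemma 1. Put $\xi=D_j^T\epsilon$ and $\zeta=V^T(I-D_jD_j^T)\epsilon$. These vectors are independent. Since $V^TD_j=(I-E)^{1/2}$, we have
$$V^T\epsilon=(I-E)^{1/2}\xi+\zeta,\qquad \xi\sim\mathcal N(0,I),\qquad \zeta\sim\mathcal N(0,E).$$
Expanding $\|V^Ty\|^2$ gives
$$\|\Pi_{j|S}y\|^2-\alpha_j^2-d=(\|\xi\|^2-d)+(\|\zeta\|^2-\xi^TE\xi)+2\langle V^Ts+(I-E)^{1/2}\xi,\zeta\rangle+2\langle x_j+h_j,\xi\rangle. \tag{15}$$
Moreover $\rho_t\le(k-1)/(k^2\lambda)$, so $\rho_tK\le(L/4+1)/\lambda\le\ell/2$. We bound the four terms of (15) for all $(S,j)$ at once.

**First term.** The vector $\xi$ does not depend on $S$. Apply (14) with $b=L$. Outside probability $2Ne^{-L}$, we have $\|\xi\|^2\le q$ and $|\|\xi\|^2-d|\le2\sqrt{d\ell}+2\ell$.

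**Second term.** Both quadratic forms are distributed as $g^TEg$. Apply (14) to each with $b=K$. Outside probability $4Ne^{-L}$, their difference is at most
$$4\rho_t\sqrt{dK}+2\rho_tK\le2\sqrt{2d\ell}+\ell$$
in absolute value.

**Third term.** Given $\xi$, the inner product is Gaussian with standard deviation at most $\sqrt{\rho_t}(\alpha_j+\|\xi\|)$. Here $\alpha_j\le a$, because $\gamma(x)\le1$. Outside a further event of probability $Ne^{-L}$, the term is at most
$$2(a+\sqrt q)\sqrt\ell\le2a\sqrt\ell+2\sqrt{d\ell}+2\sqrt2\,\ell$$
in absolute value.

**Fourth term.** Substitute $z_i=-h_i$ for $i\in S$ repeatedly. Since $t\theta<1$, we get the convergent expansion
$$h_j=\sum_{l\ge1}(-1)^{l-1}\sum_{i_1,\dots,i_{l-1}\in S}\ \sum_{i_l\in R}H_{ji_1}H_{i_1i_2}\cdots H_{i_{l-1}i_l}x_{i_l}.$$
Let $w=\theta X/(1-t\theta)$. Then $\|h_j\|\le w\le X/|R|\le a/\lambda$. Lemma 1 then gives $\|x_j\|\le2a/\lambda$ for all $j\notin S$.

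The individual summands do not depend on $S$, so we take the union bound over paths. Outside probability $N\sum_{l\ge0}k^le^{-(l+1)L}\le2Ne^{-L}$, for all $j$, all $l\ge1$ and all $i_1,\dots,i_l\in T$,
$$|\langle x_j,\xi\rangle|\le\|x_j\|\sqrt{2L},\qquad |\langle H_{ji_1}\cdots H_{i_{l-1}i_l}x_{i_l},\xi\rangle|\le\theta^l\|x_{i_l}\|\sqrt{2(l+1)L}.$$
The weights $(1-t\theta)(t\theta)^{l-1}$, $l\ge1$, form a probability distribution with mean $1/(1-t\theta)\le1/\lambda$. By Jensen's inequality,
$$|\langle h_j,\xi\rangle|\le\theta X\sum_{l\ge1}(t\theta)^{l-1}\sqrt{2(l+1)L}\le w\sqrt{2L(1+1/\lambda)}\le2w\sqrt\ell.$$
So the fourth term is at most $(4\sqrt2+4)\,a\sqrt\ell/\lambda$ in absolute value.

Adding the four bounds gives (4). The failure probabilities, including that of (3), sum to at most $10Ne^{-L}$. $\square$

## Appendix E. Proof of Theorem 4

In every case $k\theta<1$. By Theorem 1, Corollary 1 and Theorem 2, we have $\gamma(x)\le1-\Delta$ with probability at least $1-\delta/2$. Fix such an $x$, take $\sigma=1$, and put $K=L+k$.

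We work on the event that (3) and (4) hold together with
$$\|P_S^\perp\epsilon\|^2\le m_t+2\sqrt{m_tK}+2K,\qquad |\langle s,\epsilon\rangle|\le\|s\|\sqrt{2K}\qquad(S\subsetneq T), \tag{16}$$
$$\|\Pi_{j|T}\epsilon\|^2\le q\quad(j\notin T),\qquad \|P_T^\perp\epsilon\|^2\ge m_k-2\sqrt{m_kL}. \tag{17}$$
By Lemma 3 and the tail bounds of Appendix D, this event fails with probability at most $(11N+3)e^{-L}<\delta/2$.

For $t\le k$, condition (5) gives $m_t\ge25kq/\lambda\ge50kL$. Also $K\le\frac54kL$. Hence
$$\tau_t^2\le\frac{1.4\,q}{m_t}\le\frac\lambda{16k},\qquad \frac K{m_t}\le\frac L{20q}\le\frac1{40}. \tag{18}$$

Let the current set be $S\subsetneq T$. Lemma 1, (6) and (18) give
$$\Delta^2a^2\ge\Theta,\qquad \tau_t\|s\|\le a/4.$$
We show that the algorithm continues and selects a block of $T$. There are two cases, according to which expression attains the minimum in (6).

**Case 1: $\Delta a\ge4\Psi$.** By (3), some correct block has score at least $a-\Psi$. Every wrong block has score at most $(1-\Delta)a+\Psi<a-\Psi$.

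By (16) and (18), $\tau_t^2\|P_S^\perp\epsilon\|^2\le2q$. Therefore
$$\tau_t\|P_S^\perp y\|\le a/4+\sqrt2\,\Psi<a-\Psi,$$
and the algorithm does not stop.

**Case 2: $\Delta^2a^2\ge2500\,\ell/\lambda^2+30\sqrt{d\ell}$.** The right side of (4) is at most $(\frac{12}{50}+\frac7{30})\Delta a^2<\Delta a^2/2$. So some correct block has squared score above $d+a^2-\Delta a^2/2$. Every wrong block has squared score below
$$d+(1-\Delta)^2a^2+\Delta a^2/2\le d+a^2-\Delta a^2/2.$$

By (16), $\|P_S^\perp y\|^2\le2\|s\|^2+m_t+2\sqrt{m_tK}+4K$. Using $\tau_t^2m_t=q+2\tau_t^2\sqrt{m_tL}$ and (18), we obtain
$$\begin{aligned}\tau_t^2\|P_S^\perp y\|^2&\le\frac{a^2}8+q+5\tau_t^2\sqrt{m_tK}\le\frac{a^2}8+q+2\sqrt{qL}\\&\le d+\frac{a^2}8+4\sqrt{dL}+5L\le d+\frac{a^2}8+\frac{2a^2}{15}<d+\frac{a^2}2.\end{aligned}$$
This is below the best squared score, so the algorithm does not stop.

By induction, $S=T$ after $k$ iterations. The residual is then $P_T^\perp\epsilon$. By (17), every $j\notin T$ satisfies $\|\Pi_{j|T}y\|^2\le q\le\tau_k^2\|P_T^\perp y\|^2$. The algorithm stops and returns $T$. $\square$
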